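\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\rhoT}{\overline\rho_T}
\newcommand{\Lrad}{L^2_{\rhoT}}
\newcommand{\mL}{\mathcal L}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\wh}{\widehat}
\newcommand{\form}[1]{\langle\!\langle #1\rangle\!\rangle}

\title{Identifiability of interaction kernels from arbitrary solutions\\
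of diffusive mean-field equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lang and Lu showed that the interaction kernel of a mean-field equation is identifiable in a data-adaptive weighted $L^2$ space exactly when a data-dependent operator is strictly positive. We determine when this happens. For the diffusive equation with a bounded radial kernel and a compactly supported initial measure, we compute the null space of the operator in every dimension. Its dimension is the number of complex spheres, counted with multiplicity, on which the Fourier transforms of all the observed densities vanish. We then show that the nonlinear dynamics removes such common zeros. A nonzero short-range potential that is analytic in a sector is identifiable from every such solution, for every viscosity and on every time interval. In dimension $d\ge2$ this is subject to an explicit nonresonance condition, which Gaussian potentials satisfy. Without analyticity, the conclusion holds for each initial measure and all but countably many viscosities. For a residual set of continuous kernels vanishing at infinity, it holds without exception. Non-radial candidate kernels are also covered when $d=1$ or the initial measure is radial.
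\end{abstract}

\noindent\textbf{Keywords:} mean-field equations, identifiability, mean-periodic functions, complex scaling, inverse problem.

\section{Introduction}

Mean-field equations describe large populations of particles or agents through their density, and the law of interaction often has to be inferred from that density. Before an estimator is constructed, one needs to know in which function space the data determine the interaction kernel.

For finitely many particles, this question is governed by a coercivity condition \cite{LLMTZ}. For the mean-field equation, Lang and Lu \cite{LL23} studied it through the quadratic loss functional of \cite{LL22}, in the space $\Lrad$ weighted by the distribution of pairwise distances. Their main result \cite[Theorems 3.5--3.7 and 4.1]{LL23} identifies the function space of identifiability (FSOI) with the closure of a reproducing kernel Hilbert space (RKHS). It fills $\Lrad$ if and only if an integral operator $\mL$ is strictly positive. Two questions are left open. The result does not compute the null space of $\mL$, so it does not say for which kernels and data identifiability actually holds. It also assumes that the solution has bounded support, which is impossible for a bounded kernel in the presence of diffusion. Unbounded supports and measure-valued data are proposed as future work in \cite[Remark 3.11]{LL23}.

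Other studies obtain uniqueness from a deconvolution hypothesis on the data. Della Maestra and Hoffmann \cite{DH} and Yao, Chen and Yang \cite{YCY} assume that a Fourier transform built from the solution is almost everywhere nonzero. On the torus, Nickl, Pavliotis and Ray \cite{NPR} assume a lower bound on all Fourier coefficients of the initial density. Amorino et al.\ \cite{ABPPZ} impose a condition on the transform of an invariant density along a complex line. Recent results for steady states also rest on nondegeneracy of the observations \cite{Loman,HMZ}. On $\R^d$, uniqueness among \emph{integrable} kernels is elementary once the transform of the density is analytic. The space $\Lrad$ is much larger. It contains oscillating and exponentially growing functions, and complex zeros of the transform can destroy uniqueness in it.

This paper addresses both questions for the diffusive equation. We first describe the null space of $\mL$, and hence the FSOI, in terms of the common complex zeros of the transforms $\wh u_t$. We then prove that large classes of kernels admit no such zeros, \emph{whatever the compactly supported initial measure}. The second statement is a nonlinear effect. The initial measure may have infinitely many zeros, and the heat equation preserves all of them.

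Several classical ideas enter the proofs. The criterion by common zeros is modeled on the theorems of Schwartz \cite{Schwartz} and of Brown, Schreiber and Taylor \cite{BST} for convolution with compactly supported measures. The measures $u_t$ are not compactly supported, and we use instead a truncation of infinite products that goes back to Ritt \cite{Ritt}. To exclude zeros, we continue the solution to complex times and, by the complex scaling of Aguilar and Combes \cite{AC}, to complex positions. The continuation uses the device of inserting parameters into the equation \cite{Angenent}. A persistent zero then forces a two-particle integral to vanish at large complex times, and we show that it cannot.

Section \ref{sec:main} gives the setting and summarizes the results. Section \ref{sec:radial} computes the null space for radial kernels, and Section \ref{sec:nonradial} treats non-radial ones. Section \ref{sec:all} excludes common zeros. Section \ref{sec:examples} contains examples and limitations, and the Appendix proves three facts about the forward problem. Table \ref{tab} lists the notation.

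\begin{table}[htb]
\centering
\caption{Notation.}\label{tab}
\begin{tabular}{ll}
\toprule
Radial field with profile $\psi$ & $K_\psi(x)=\psi(|x|)\,x/|x|$\\
Fourier transform & $\wh f(\zeta)=\int e^{-i\zeta\cdot x}f(dx)$ and $\zeta^2=\zeta\cdot\zeta$, for $\zeta\in\CC^d$\\
Heat kernel & $G_t(x)=(4\pi t)^{-d/2}e^{-x^2/(4t)}$, for $\re t>0$\\
Uniform probability on $\Sph$ & $d\omega$\\
Exploration measure, operator of inversion & $\rhoT$, $\mL$ (Section \ref{sec:loss})\\
Common zeros, resonances & $Z$, $Z_*$, $\Res(\Phi)$ (Section \ref{sec:zeros})\\
\bottomrule
\end{tabular}
\end{table}

\section{Main results}\label{sec:main}

The data are a solution $(u_t)_{0\le t\le T}$ of
\begin{equation}\label{eq:MFE}
\partial_tu=\nu\Delta u+\operatorname{div}[u\,(K*u)],\qquad x\in\R^d .
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{ass}
The viscosity $\nu$ is positive, $K=K_\phi$ with $\phi$ real, bounded and measurable, and $u_0$ is a probability measure with compact support.
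\end{assumption}

The solution exists for all $t\ge0$. It is the law of the unique weak solution of the McKean--Vlasov equation $dX_t=-(K*u_t)(X_t)\,dt+\sqrt{2\nu}\,dB_t$; see \cite{Lacker}. Since
\begin{equation}\label{eq:path}
|X_t-\sqrt{2\nu}B_t|\le C(1+t),
\end{equation}
each $\wh u_t$ is entire. By Girsanov's theorem, $u_t$ is equivalent to Lebesgue measure for $t>0$.

\subsection{The loss functional and the function space of learning}\label{sec:loss}

Let $X'$ be an independent copy of $X$, and let $\rhoT$ be the average over $t\in[0,T]$ of the law of $X_t-X_t'$. We write $L^2(\rhoT;\R^d)$ for the square-integrable vector fields and $\Lrad$ for the subspace of radial fields $K_\psi$. The bilinear form and the loss functional of \cite{LL23} are
\[
\form{H_1,H_2}=\frac1T\int_0^T\!\!\int (H_1*u_t)\cdot(H_2*u_t)\,du_t\,dt,
\qquad \mathcal E(H)=\form{H,H}-2\form{H,K}.
\]
Jensen's inequality gives $\form{H,H}\le\|H\|^2_{L^2(\rhoT)}$. Hence the form is represented on $\Lrad$ by a self-adjoint operator $\mL$ with $0\le\mL\le I$.

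\subsection{Definition of identifiability}

We call $H$ a \emph{null field} if $H*u_t=0$ almost everywhere, for almost every $t\in[0,T]$. For real $H$ this means $\form{H,H}=0$. Complex null fields are allowed, and $\ker\mL$ denotes the complexified null space.

\begin{definition}[Identifiability]
The kernel is identifiable in $\Lrad$, or in $L^2(\rhoT;\R^d)$, if it is the only minimizer of $\mathcal E$ in that space. The FSOI in $\Lrad$ is $(\ker\mL)^\perp$.
\end{definition}

Since $\mathcal E(H)-\mathcal E(K)=\form{H-K,H-K}$, identifiability means that the space has no nonzero null field. The FSOI is the closure of $\mathcal H_R:=\mL^{1/2}\Lrad$. In the setting of \cite{LL23}, $\mathcal H_R$ is the RKHS studied there.

\subsection{Common zeros and resonances}\label{sec:zeros}

For $q=\lambda^2\in\CC\setminus\{0\}$, let $m(q)$ be the smallest order of vanishing at $z=\lambda$ of the functions
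\[
z\mapsto\wh u_t(z\omega),\qquad t\in[0,T],\quad\omega\in\Sph .
\]
This number does not depend on the sign of $\lambda$, and it is finite because $\wh u_t(0)=1$. Put
\[
Z=\{q\ne0:\ m(q)\ge1\}.
\]
In dimension one we also need a one-sided version. Let $\Omega=\Sph$ if $d\ge2$ and $\Omega=\{1\}$ if $d=1$. We call $\lambda\in\CC$ \emph{hidden} if $\wh u_t(\lambda\omega)=0$ for all $t\in[0,T]$ and $\omega\in\Omega$, and put
\[
Z_*=\{\lambda^2:\ \lambda\text{ is hidden}\}.
\]
Thus $Z\subset Z_*$, with equality for $d\ge2$. By Lemma \ref{lem:local}(b), these sets do not depend on $T$.

We write a radial potential as $\Phi(x)=\Phi(|x|)$, so that $K=\nabla\Phi$ and $\phi=\Phi'$.

\begin{definition}[Classes of potentials]
A Lipschitz radial potential is \emph{short-range} if $|\Phi(r)|+|\Phi'(r)|\le C_Ne^{-N|r|}$ for every $N$. It is \emph{dilation analytic} if, in addition, its profile extends holomorphically to a sector $|\arg r|<\delta_0$ and satisfies the same bounds there.
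\end{definition}

Every bounded radial kernel with compact support has a short-range potential. Finite sums of terms $c\,r^\alpha e^{-br^p}$, with $b>0$, $p>1$ and $\alpha\in\{0\}\cup[1,\infty)$, are dilation analytic. A short-range potential satisfies $\wh\Phi(\zeta)=\sigma(\zeta^2)$ for an entire function $\sigma$.

\begin{definition}[Resonance]
Let $\Phi\ne0$ be short-range. If $d=1$, put $\Res(\Phi)=\emptyset$. If $d\ge2$, let $\Res(\Phi)$ be the set of $q\ne0$ such that $\sigma$ has a zero of odd order $n$ at $q/4$ and its Taylor coefficients $\sigma_j$ at that point satisfy
\begin{equation}\label{eq:res}
q\,\frac{\sigma_{n+1}}{\sigma_n}=-2-n-\frac{n(d-1)}{n+2k}\qquad\text{for some integer }k\ge0 .
\end{equation}
We call $\Phi$ \emph{nonresonant} if $\Res(\Phi)=\emptyset$.
\end{definition}

This condition involves neither the data nor $\nu$. It is unchanged when $\Phi$ is multiplied by a nonzero constant.

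\subsection{Main results}

\begin{itemize}
\item The null space of $\mL$ has dimension $\sum_{q\in Z}m(q)$ and is described explicitly by Bessel fields. In particular, $K$ is identifiable in $\Lrad$ if and only if $Z=\emptyset$ (Theorem \ref{thm:null}).
\item If $d=1$ or $u_0$ is radial, then $K$ is identifiable in $L^2(\rhoT;\R^d)$ if and only if $Z_*=\emptyset$ (Theorem \ref{thm:nonradial}).
\item Let $\Phi\ne0$ be short-range and nonresonant. If $\Phi$ is dilation analytic, then $K$ is identifiable in $\Lrad$ for every $u_0$, $\nu$ and $T$. Without analyticity, this holds for every $u_0$ and $T$ and all $\nu$ outside a countable set, which depends on $\Phi$ and $u_0$ (Theorem \ref{thm:all}).
\item In every dimension, a generic continuous radial kernel vanishing at infinity is identifiable in $\Lrad$ for every $u_0$, $\nu$ and $T$ (Theorem \ref{thm:generic}).
\end{itemize}

Rescaling time replaces $(\nu,K,T)$ by $(1,K/\nu,\nu T)$. \emph{In all lemmas and proofs we therefore take $\nu=1$.}

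\section{Radial interaction kernels}\label{sec:radial}

We smooth a null field with the heat kernel. The convolution equation then becomes a differential equation of infinite order in $\Delta$, which we approximate by equations of finite order.

\subsection{Reduction to equations of finite order}

In this subsection $H\in L^2(\rhoT;\CC^d)$ need not be radial. Put
\[
V=H*G_{T/2},\qquad g=|H|*G_{3T/4}.
\]
We say that a continuous field $W$ is \emph{annihilated} if $W*u_t\equiv0$ for every $t\in[0,T]$.

\begin{lemma}\label{lem:smooth}
\begin{itemize}
\item[(a)] We have $g(x)\le Ce^{2|x|^2/(9T)}$. If $W$ is continuous and $|W|\le Cg$, then $W*u_t(x)$ converges absolutely and is continuous on $[0,T]\times\R^d$.
\item[(b)] If $H$ is null, then $H*k$ is annihilated for every continuous $k$ with $|k|\le CG_{3T/4}$.
\item[(c)] If $V$ is annihilated, then $H$ is null. If $V=0$, then $H=0$.
\end{itemize}
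\end{lemma}

\begin{proof}
Choose $t\in(15T/16,T)$ with $\E|H(X_t-X_t')|^2<\infty$. The Girsanov density that removes the two bounded drifts is square-integrable. By the Cauchy--Schwarz inequality, $H$ is integrable against $G_{2t}*\mu$, where $\mu$ is the law of $X_0-X_0'$. Since $\mu$ has compact support, $G_{2t}*\mu\ge cG_{15T/8}$ for some $c>0$. The inequality $|z|^2/(a+b)\le|x-z|^2/a+|x|^2/b$ gives
\[
G_{3T/4}(x-z)\le C\,G_{15T/8}(z)\,e^{2|x|^2/(9T)},
\]
and the bound on $g$ follows. Because $2/9<1/4$, \eqref{eq:path} shows that $g(x-X_t)$ is uniformly integrable for $t\le T$ and bounded $x$. This proves (a).

By Fubini's theorem, $(H*k)*u_t=k*(H*u_t)$. If $H$ is null, this vanishes for almost every $t$, and by (a) for every $t$. This proves (b).

For (c), suppose that $|f|*G_{T/2}$ is finite everywhere and $f*G_{T/2}\equiv0$. Then the two-sided Laplace transform of $fG_{T/2}$ converges and vanishes everywhere, so $f=0$. Apply this to $f=H*u_t$ and to $f=H$.
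\end{proof}

On the circle $|z-T/2|=T/4$ we have $\re(1/z)\ge4/(3T)$, so $|G_z|\le CG_{3T/4}$. Since $\partial_zG_z=\Delta G_z$, Cauchy's estimates give
\begin{equation}\label{eq:cauchy}
|\Delta^nG_{T/2}|\le C\,n!\,(4/T)^nG_{3T/4},\qquad |\Delta^nV|\le C\,n!\,(4/T)^ng .
\end{equation}
Let $D(q)=\sum D_nq^n$ be entire of exponential type zero, that is, $(n!|D_n|)^{1/n}\to0$. By \eqref{eq:cauchy}, the series $D(-\Delta)V=\sum D_n(-\Delta)^nV$ converges absolutely. Its sum has the form $H*k$ with $k$ as in Lemma \ref{lem:smooth}(b). Absolute convergence also shows that products of such functions act by composition. In particular $D(-\Delta)V$ is smooth, by elliptic regularity.

Every finite or infinite product
\begin{equation}\label{eq:product}
F(q)=\prod_j(1-q/q_j),\qquad \sum_j|q_j|^{-1}<\infty,
\end{equation}
has exponential type zero.

\begin{lemma}\label{lem:ritt}
\begin{itemize}
\item[(a)] Let $\mu$ be a radial probability measure with compact support. Then $\wh\mu(\zeta)=F(\zeta^2)$ with $F$ of the form \eqref{eq:product}, and $V*\mu=F(-\Delta)V$.
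\item[(b)] Let $F$ be of the form \eqref{eq:product}, and suppose $F(-\Delta)V=0$. Write $F=P_NR_N$, where $P_N$ consists of the first $N$ factors, and put $V_N=R_N(-\Delta)V$. Then $P_N(-\Delta)V_N=0$ and $|V_N|\le Cg$ uniformly in $N$. Moreover, $D(-\Delta)V_N\to D(-\Delta)V$ pointwise for every $D$ of exponential type zero. If $H$ is null, all the fields $D(-\Delta)V_N$ are annihilated.
\end{itemize}
\end{lemma}

\begin{proof}
In (a), $F$ is entire, $F(0)=1$ and $|F(q)|\le e^{C|q|^{1/2}}$. Hadamard's theorem gives \eqref{eq:product}. The series $F(-\Delta)G_{T/2}$ converges in $L^1$ and has the same Fourier transform as $G_{T/2}*\mu$.

In (b), $P_N(-\Delta)V_N=F(-\Delta)V=0$. The Taylor coefficients of $DR_N$ converge to those of $D$. They are dominated by those of $\sum|D_n|q^n\prod_j(1+q/|q_j|)$, which has exponential type zero. The bound and the convergence now follow from \eqref{eq:cauchy}. The last claim is Lemma \ref{lem:smooth}(b).
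\end{proof}

\subsection{Identifiability in the weighted $L^2$ space}

For $q=\lambda^2\ne0$ and $k\ge0$, define the Bessel fields
\[
j_q(x)=\int_{\Sph}e^{i\lambda\omega\cdot x}\,d\omega,\qquad W_{q,k}=\partial_q^k\nabla j_q .
\]
They are radial and grow at most exponentially, so they are square-integrable for $\rhoT$. We have $W_{q,0}\ne0$ and
\begin{equation}\label{eq:jordan}
(-\Delta-q)W_{q,k}=kW_{q,k-1},
\end{equation}
so they are linearly independent. Let
\[
\mathcal W=\operatorname{span}\{W_{q,k}:\ q\in Z,\ 0\le k<m(q)\}.
\]

\begin{lemma}\label{lem:finite}
Every field in $\mathcal W$ is annihilated. Conversely, let $W$ be a smooth radial field with $P(-\Delta)W=0$ for a polynomial $P$ with $P(0)\ne0$. If $W$ is annihilated, then $W\in\mathcal W$.
\end{lemma}

\begin{proof}
We have
\[
W_{q,k}*u_t(x)=\partial_q^k\int_{\Sph}i\lambda\omega\,e^{i\lambda\omega\cdot x}\,\wh u_t(\lambda\omega)\,d\omega .
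\]
This vanishes for $k<m(q)$. For $k=m(q)$ it is a nonzero multiple of $\int\omega\,e^{i\lambda\omega\cdot x}\,\partial_\lambda^k[\wh u_t(\lambda\omega)]\,d\omega$. Polynomials are dense in $C(\Sph)$, so this integral is not identically zero in $(t,x)$. Thus $W_{q,m(q)}$ is not annihilated.

For a radial field, $(\Delta+q)K_\psi=0$ reads
\[
\psi''+\frac{d-1}{r}\psi'-\frac{d-1}{r^2}\psi+q\psi=0 .
\]
The indicial roots are $1$ and $1-d$, so the solutions with $\psi(0)=0$ form a line. Hence the smooth radial solutions of $P(-\Delta)W=0$ form a space of dimension at most $\deg P$. It is therefore spanned by the $W_{q,k}$ with $k$ less than the order of $P$ at $q$. By \eqref{eq:jordan}, $\Delta$ has one Jordan block for each eigenvalue on this space. The annihilated fields form a $\Delta$-invariant subspace, which must be spanned by initial segments of the Jordan chains. By the first paragraph, each segment ends before $k=m(q)$.
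\end{proof}

\begin{theorem}[The null space]\label{thm:null}
Under Assumption \ref{ass}, the product $E(z)=\prod_{q\in Z}(1-z/q)^{m(q)}$ converges absolutely, and
\begin{equation}\label{eq:kernel}
\ker\mL=\{H\in\Lrad:\ E(-\Delta)(H*G_{\nu T/2})=0\}.
\end{equation}
This space contains $\mathcal W$ and has dimension $\sum_{q\in Z}m(q)\le\infty$. If $Z$ is finite, then $\ker\mL=\mathcal W$ and the FSOI is $\mathcal W^\perp$. In particular, the following are equivalent.
\begin{itemize}
\item[(a)] The kernel is identifiable in $\Lrad$.
\item[(b)] The operator $\mL$ is strictly positive.
\item[(c)] The space $\mathcal H_R$ is dense in $\Lrad$.
\item[(d)] There is no $\lambda\in\CC$ with $\wh u_t(\lambda\omega)=0$ for all $t\in[0,T]$ and $\omega\in\Sph$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mu$ be the average of the images of $u_0$ under the orthogonal group, and write $\wh\mu(\zeta)=F(\zeta^2)$. Then $F(\lambda^2)=\int\wh u_0(\lambda\omega)\,d\omega$, so $F$ vanishes to order at least $m(q)$ at each $q\in Z$. By Lemma \ref{lem:ritt}(a), $E$ is of the form \eqref{eq:product}.

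Let $H$ be a radial null field. Then $V*u_0=0$. Since $V(Ox)=OV(x)$ for every orthogonal $O$, we also have $V*\mu=0$, that is, $F(-\Delta)V=0$. The fields $V_N$ of Lemma \ref{lem:ritt}(b) are radial and annihilated, so they lie in $\mathcal W$ by Lemma \ref{lem:finite}. Hence $E(-\Delta)V_N=0$, and in the limit $E(-\Delta)V=0$.

Conversely, suppose $E(-\Delta)V=0$, and apply Lemma \ref{lem:ritt}(b) with $F=E$. Now $P_N$ divides $E$. The description of the solutions of $P_N(-\Delta)W=0$ in the proof of Lemma \ref{lem:finite} gives $V_N\in\mathcal W$. By dominated convergence $V$ is annihilated, so $H$ is null. This proves \eqref{eq:kernel}.

Lemma \ref{lem:finite} gives $\mathcal W\subset\ker\mL$. If $Z$ is finite and $H$ is null, then $E$ is a polynomial and $V\in\mathcal W$. Differentiating $W_{q,0}*G_{T/2}=e^{-qT/2}W_{q,0}$ in $q$ shows that convolution with $G_{T/2}$ maps $\mathcal W$ onto itself. Lemma \ref{lem:smooth}(c) then gives $H\in\mathcal W$. The dimension formula follows. Finally, each of (a)--(c) says that $\ker\mL=\{0\}$, and (d) says that $Z=\emptyset$.
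\end{proof}

\section{Non-radial interaction kernels}\label{sec:nonradial}

The same reduction applies to arbitrary candidate fields when the symmetry is supplied by the data, or when $d=1$.

\begin{theorem}[Identifiability among all vector fields]\label{thm:nonradial}
Suppose that $d=1$ or that $u_0$ is radial. Then $K$ is identifiable in $L^2(\rhoT;\R^d)$ if and only if $Z_*=\emptyset$.
\end{theorem}

\begin{proof}
A hidden $\lambda$ gives the null field $e^{i\lambda x}$ if $d=1$, and $W_{\lambda^2,0}$ if $d\ge2$.

Conversely, let $H\ne0$ be null. Let $\mu$ be the law of $X_0-X_0'$ if $d=1$, and let $\mu=u_0$ otherwise. Then $\mu$ is radial and $V*\mu=0$. Since $V\ne0$, one of the fields $V_N$ of Lemma \ref{lem:ritt} is nonzero. Apply the factors of $P_N(-\Delta)$ to it one at a time, and stop at the last nonzero field. This gives an annihilated $W\ne0$ with $(\Delta+\lambda^2)W=0$ for some $\lambda\ne0$.

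If $d=1$, then $W=c_+e^{i\lambda x}+c_-e^{-i\lambda x}$ and $c_\pm\wh u_t(\pm\lambda)=0$ for all $t$. Thus $\lambda$ or $-\lambda$ is hidden. If $d\ge2$, every $u_t$ is radial by uniqueness. The mean value formula $\int W(x+|y|\omega)\,d\omega=j_{\lambda^2}(y)W(x)$ gives $W*u_t=\wh u_t(\lambda\omega)W$ for all $\omega\in\Sph$. Thus $\lambda$ is hidden.
\end{proof}

\section{Identifiability for all initial data}\label{sec:all}

We now use the dynamics to exclude hidden frequencies. We work with the mild equation along a complex time direction $\kappa$, where $\re\kappa>0$:
\begin{equation}\label{eq:mild}
w_s=G_{\kappa s}*w_0+Q(w,w)_s,\qquad
Q(w,w')_s=\kappa\int_0^s\operatorname{div}\big(G_{\kappa(s-r)}*(w_r\,K*w'_r)\big)\,dr .
\end{equation}
Both $w$ and $K$ may be complex. By Gronwall's inequality, solutions that are locally bounded in total variation are unique. For real $\kappa$ and $w_0=u_{t_0}$, the solution is $w_s=u_{t_0+\kappa s}$. In terms of the flux $f_s=w_s\,K*w_s$, the equation reads
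\begin{equation}\label{eq:fourier}
\wh w_s(\zeta)=e^{-\kappa s\zeta^2}\Big[\wh w_0(\zeta)+i\kappa\int_0^se^{\kappa r\zeta^2}\zeta\cdot\wh f_r(\zeta)\,dr\Big].
\end{equation}

\subsection{The two-particle integral}

Let $\Phi\ne0$ be a radial short-range potential, possibly complex-valued. Then $\wh K(\zeta)=i\zeta\sigma(\zeta^2)$. For $p\in\CC^d$ and $w_s$ with Gaussian decay, Parseval's identity gives
\begin{equation}\label{eq:flux}
p\cdot\wh f_s(2p)=\frac{i}{2(2\pi)^d}\int_{\R^d}M_p(\eta)\,\wh w_s(p+\eta)\,\wh w_s(p-\eta)\,d\eta,
\end{equation}
where
\[
M_p(\eta)=\sum_\pm p\cdot(p\pm\eta)\,\sigma\big((p\pm\eta)^2\big).
\]
The function $M_p$ is even and bounded on $\R^d$. By \eqref{eq:fourier}, a persistent zero at $2p$ makes the integral in \eqref{eq:flux} vanish. The next lemma treats this situation when $\wh w_s(\zeta)$ is replaced by $e^{-\kappa s\zeta^2}A(\zeta)$.

\begin{lemma}\label{lem:two}
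Let $\lambda\ne0$ and $\re\kappa>0$. Let $A$ be holomorphic near $\{\lambda\omega/2:\omega\in\Omega\}$, and assume that for some $\omega\in\Omega$ the function $z\mapsto A(z\omega)$ is not identically zero near $\lambda/2$. Suppose that for each $p=\lambda\omega/2$ with $\omega\in\Omega$, and some small $\delta>0$,
\begin{equation}\label{eq:laplace}
\int_{|\eta|<\delta}e^{-2\kappa s|\eta|^2}M_p(\eta)A(p+\eta)A(p-\eta)\,d\eta
\end{equation}
decays exponentially as $s\to\infty$. Then $d\ge2$ and $\lambda^2\in\Res(\Phi)$.
\end{lemma}

\begin{proof}
Let $\Gamma(\eta)=M_p(\eta)A(p+\eta)A(p-\eta)$. If $\Gamma\not\equiv0$, let $\Gamma_N$ be its first nonzero homogeneous Taylor term, of degree $N$. The integral \eqref{eq:laplace} equals
\[
c_{N,d}\,(\kappa s)^{-(N+d)/2}\int_{\Sph}\Gamma_N+O(s^{-(N+d+1)/2}),\qquad c_{N,d}>0 .
\]
Hence $\Gamma_N$ has mean zero on the sphere.

\emph{The case $d=1$.} Since $\Gamma$ is even, $\Gamma_N$ cannot have mean zero. So $\Gamma\equiv0$, and therefore $M_p\equiv0$. As $\wh K$ is odd, this says that $\wh K(\eta+p)=\wh K(\eta-p)$, so $\wh K$ has period $\lambda$. It is entire, bounded on horizontal strips, and tends to zero along $\R$. If $\lambda$ is real, this forces $\wh K=0$. If $\lambda$ is not real, Liouville's theorem gives the same conclusion. Both contradict $\Phi\ne0$.

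\emph{The case $d\ge2$.} Put $q=\lambda^2$. Let $k$ be the smallest order of vanishing of $z\mapsto A(z\omega)$ at $\lambda/2$ over $\omega\in\Sph$, and fix an $\omega$ that attains it. Near $p$, use the coordinates $\zeta=z\omega'$ with $\omega'\in\CC^d$ and $\omega'\cdot\omega'=1$. The $z$-derivatives of $A$ of order less than $k$ vanish at $z=\lambda/2$ for real $\omega'$, hence for all $\omega'$ near $\omega$. Thus
\[
A(\zeta)=(\zeta^2-q/4)^k\widetilde A(\zeta),\qquad \widetilde A(p)\ne0 .
\]
Put $\ell=\lambda\,\omega\cdot\eta$. Then $(p\pm\eta)^2=q/4\pm\ell+|\eta|^2$ and $p\cdot(p\pm\eta)=q/4\pm\ell/2$. So the first Taylor term of $A(p+\eta)A(p-\eta)$ is a nonzero multiple of $(\omega\cdot\eta)^{2k}$.

Let $n\ge0$ be the order of $\sigma$ at $q/4$. If $n$ is even, the first Taylor term of $M_p$ is $\frac q2\sigma_n\ell^n$. Then $\Gamma_N$ is a nonzero multiple of $(\omega\cdot\eta)^{n+2k}$, whose mean is not zero. So $n$ is odd, and the first Taylor term of $M_p$ is
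\[
\frac q2\,\ell^{\,n-1}\Big[n\sigma_n|\eta|^2+(q\sigma_{n+1}+2\sigma_n)(\omega\cdot\eta)^2\Big].
\]
This polynomial is nonzero because $d\ge2$. The ratio of the spherical means of $(\omega\cdot\eta)^{2j+2}$ and $(\omega\cdot\eta)^{2j}$ is $(2j+1)/(2j+d)$. With $2j=n-1+2k$, the vanishing of the mean of $\Gamma_N$ becomes
\[
n\sigma_n+(q\sigma_{n+1}+2\sigma_n)\frac{n+2k}{n+2k+d-1}=0,
\]
which is \eqref{eq:res}.
\end{proof}

\subsection{Solutions at large complex times}

For $0<c\le1$, put
\[
\gamma=\frac4{3c},\qquad \Lambda_c=\Big\{\kappa:\ \tfrac12<|\kappa|<2,\ \re\frac1\kappa>\frac{4c}5\Big\}.
\]
The set $\Lambda_c$ is open and connected. It contains every $\kappa$ with $|\kappa|=1$ and $\re\kappa\ge c$. Since $4c/5>1/\gamma$,
\begin{equation}\label{eq:gauss}
|\nabla^jG_{\kappa s}|\le C_c\,s^{-j/2}G_{\gamma s},\qquad j=0,1,2,\quad\kappa\in\Lambda_c .
\end{equation}
The next lemma requires the initial density to be spread out, but not to have small mass.

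\begin{lemma}\label{lem:ray}
Let $0\le\chi\in L^1(\R^d)$ and $M\ge1$. There are $C_0=C_0(c,d)\ge1$ and $\varepsilon=\varepsilon(c,M,\chi)\in(0,1]$ with the following property. Suppose
\[
|\Phi|+|\nabla\Phi|\le\chi,\qquad |w_0|\le v,\qquad \|v\|_1\le M,\qquad\|v\|_\infty\le\varepsilon,\qquad\kappa\in\Lambda_c .
\]
Then \eqref{eq:mild} with $K=\nabla\Phi$ has a solution for all $s>0$, and
\begin{equation}\label{eq:ray}
|w_s|\le C_0v_s,\qquad |K*w_s|\le C_0s^{-1/4}\chi*v_s,\qquad\text{where }v_s=G_{\gamma s}*v .
\end{equation}
For each $x$, $w_s(x)$ is holomorphic in $\kappa$. If $w_0$ and $K$ depend pointwise holomorphically on a parameter $a$, with $v$ and $\chi$ fixed, then $w_s(x)$ is holomorphic in $(a,\kappa)$.
\end{lemma}

\begin{proof}
Let $\|w\|$ be the smallest constant that can replace $C_0$ in \eqref{eq:ray}. In $K*\nabla^jG_{\kappa s}$, the derivative in $K=\nabla\Phi$ may be placed on either factor. The geometric mean of the two resulting bounds from \eqref{eq:gauss} is
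\begin{equation}\label{eq:gain}
|K*\nabla^jG_{\kappa s}|\le C_c\,s^{-j/2-1/4}\chi*G_{\gamma s},\qquad j=0,1 .
\end{equation}
So the linear term in \eqref{eq:mild} has norm at most a constant $C_1(c,d)\ge1$. Next,
\[
\|v_r\|_\infty\le\min(\varepsilon,CMr^{-d/2})\le CM\varepsilon^{1/2}r^{-1/4}.
\]
Hence $|w_r\,K*w_r'|\le C\varepsilon^{1/2}r^{-1/2}v_r$ whenever $\|w\|,\|w'\|\le1$, with $C$ depending on $c,d,M,\chi$. We have $G_{\gamma(s-r)}*v_r=v_s$, and
\[
\int_0^s(s-r)^{-1/2}r^{-1/2}dr=\pi,\qquad \int_0^s(s-r)^{-3/4}r^{-1/2}dr=Cs^{-1/4}.
\]
Together with \eqref{eq:gauss} and \eqref{eq:gain}, these give $\|Q(w,w')\|\le C\varepsilon^{1/2}\|w\|\|w'\|$. For small $\varepsilon$, the Picard iterates converge in the ball of radius $C_0=2C_1$, uniformly in the parameters. Each iterate is pointwise holomorphic by dominated convergence, and so is the limit.
\end{proof}

When $\kappa\lambda$ is purely imaginary, the transform near $\lambda\omega/2$ is governed by the far tail of $w_s$. There the equation is linear up to an exponentially small error, so Lemma \ref{lem:two} can be applied. The next proof makes this precise.

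\begin{lemma}\label{lem:far}
In Lemma \ref{lem:ray}, suppose that $|\kappa|=1$ and $c=\re\kappa$. Suppose also that $\Phi\ne0$ is radial, that $\chi(x)\le C_Ne^{-N|x|}$ for every $N$, that $v$ has Gaussian decay, and that $\wh w_0(0)=1$. Let $\lambda\ne0$ with $\kappa\lambda\in i\R$. If $\wh w_s(\lambda\omega)=0$ for all $s>0$ and $\omega\in\Omega$, then $\lambda^2\in\Res(\Phi)$.
\end{lemma}

\begin{proof}
Every $\zeta\in\CC^d$ can be written uniquely as $\zeta=iy/\kappa+\eta$ with $y,\eta\in\R^d$. Then
\begin{equation}\label{eq:coords}
\im\zeta=cy,\qquad \re(\kappa\zeta^2)=c\,(|\eta|^2-|y|^2).
\end{equation}

\emph{Step 1: the flux.} Let $e_y(x)=e^{cy\cdot x/2}$. Completing the square in $e_yG_{\gamma s}$ gives, uniformly for bounded $y$,
\[
\|e_yv_s\|_1\le Ce^{c|y|^2s/3},\qquad \|e_yv_s\|_\infty\le C(1+s)^{-1/2}e^{c|y|^2s/3}.
\]
By \eqref{eq:ray}, $e_y^2|f_s|\le Cs^{-1/4}(e_yv_s)\,[(e_y\chi)*(e_yv_s)]$. Therefore, again uniformly for bounded $y$,
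\begin{equation}\label{eq:fbound}
\|e_y^2f_s\|_1+\|e_y^2f_s\|_2\le Cs^{-3/4}e^{2c|y|^2s/3}.
\end{equation}

\emph{Step 2: the limiting amplitude.} On the open cone $U=\{\zeta:|\eta|<|y|/2\}$, \eqref{eq:coords} and \eqref{eq:fbound} bound the integrand in \eqref{eq:fourier} by $C|y|r^{-3/4}e^{-c|y|^2r/12}$. So the bracket in \eqref{eq:fourier} converges as $s\to\infty$ to a holomorphic function $A$ on $U$. Locally uniformly on $U$,
\begin{equation}\label{eq:amplitude}
\wh w_s(\zeta)=e^{-\kappa s\zeta^2}\big[A(\zeta)+O(e^{-c|y|^2s/12})\big].
\end{equation}
Integrating the same bound over $r>0$ gives $|A(\zeta)-\wh w_0(\zeta)|\le C|y|^{1/2}$ for bounded $y$. Hence $A(\zeta)\to1$ as $\zeta\to0$ in $U$.

Fix $\omega\in\Omega$. Since $\kappa\lambda\in i\R$, we have $p:=\lambda\omega/2=iy/\kappa$ with $y\in\R^d\setminus\{0\}$. The ray $\{tp:t>0\}$ lies in $U$, and $A(tp)\to1$ as $t\downarrow0$. So $z\mapsto A(z\omega)$ is not identically zero near $\lambda/2$.

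\emph{Step 3: localization.} By \eqref{eq:fourier} and \eqref{eq:flux}, for almost every $s$,
\begin{equation}\label{eq:zero}
\int_{\R^d}M_p(\eta)\,\wh w_s(p+\eta)\,\wh w_s(p-\eta)\,d\eta=0 .
\end{equation}
Put $\delta=|y|/4$ and $b=c(|y|^2-\delta^2/2)$. For $|\eta|\ge\delta$ and $\tau>0$, \eqref{eq:coords} gives
\[
|e^{-\kappa\tau(p+\eta)^2}|\le e^{b\tau},\qquad |p+\eta|\,|e^{-\kappa\tau(p+\eta)^2}|\le C(1+\tau^{-1/2})e^{b\tau}.
\]
Note that $b>2c|y|^2/3$. By \eqref{eq:fourier}, Plancherel's theorem and \eqref{eq:fbound}, for $s\ge1$,
\[
\|\wh w_s(p+\cdot)\|_{L^2(|\eta|\ge\delta)}
\le Ce^{bs}+C\int_0^s\big(1+(s-r)^{-1/2}\big)e^{b(s-r)}r^{-3/4}e^{2c|y|^2r/3}\,dr\le Ce^{bs}.
\]
Multiply \eqref{eq:zero} by $e^{2\kappa sp^2}$, which has modulus $e^{-2c|y|^2s}$. By the Cauchy--Schwarz inequality, the region $|\eta|\ge\delta$ contributes $O(e^{-c\delta^2s})$. By \eqref{eq:amplitude}, the region $|\eta|<\delta$ contributes the integral \eqref{eq:laplace} plus $O(e^{-c|y|^2s/12})$. So \eqref{eq:laplace}, which is continuous in $s$, decays exponentially. Lemma \ref{lem:two} completes the proof.
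\end{proof}

\subsection{Short-range potentials}

\begin{theorem}[Identifiability for all initial data]\label{thm:all}
Let $K=\nabla\Phi$ with $\Phi\ne0$ short-range, and let $u_0$ be any probability measure with compact support.
\begin{itemize}
\item[(a)] For every $\nu>0$, $Z_*\subset(0,\infty)\cup\Res(\Phi)$.
\item[(b)] If $\Phi$ is dilation analytic, then $Z_*\subset\Res(\Phi)$ for every $\nu>0$.
\item[(c)] In general, $Z_*\subset\Res(\Phi)$ for all but countably many $\nu>0$.
\end{itemize}
Suppose that $\Phi$ is nonresonant, which is automatic for $d=1$. Then, in cases {\rm(b)} and {\rm(c)}, $K$ is identifiable in $\Lrad$ for every $T>0$. It is also identifiable in $L^2(\rhoT;\R^d)$ if $d=1$ or $u_0$ is radial.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:local}(b), a hidden $\lambda$ satisfies $\wh u_t(\lambda\omega)=0$ for all $t\ge0$ and $\omega\in\Omega$.

(a) Let $\lambda\notin\R$ be hidden. Put $\kappa_*=\pm i|\lambda|/\lambda$, with the sign for which $c:=\re\kappa_*>0$, and let $\chi=|\Phi|+|K|$. By Lemma \ref{lem:decay}, there is $t_0>0$ with $\|u_{t_0}\|_\infty\le\varepsilon(c,1,\chi)$. By Lemma \ref{lem:local}(a), $u_{t_0}$ has Gaussian decay. Apply Lemma \ref{lem:ray} with $w_0=v=u_{t_0}$. By \eqref{eq:ray}, $\wh w_s(\lambda\omega)$ is holomorphic in $\kappa\in\Lambda_c$. It vanishes for real $\kappa$, hence also at $\kappa_*$. Lemma \ref{lem:far} gives $\lambda^2\in\Res(\Phi)$.

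(b) By (a), it remains to consider a real hidden $\lambda$. We rotate it off the real axis. For complex $a$ with $|a|<\delta_0$, put
\[
\Phi^a(x)=\Phi(e^a|x|),\qquad \chi=\sup_{|a|<\delta_0}\big(|\Phi^a|+|\nabla\Phi^a|\big).
\]
Then $\chi(x)\le C_Ne^{-N|x|}$ for every $N$. The identity $\wh{\Phi^a}(\zeta)=e^{-da}\sigma(e^{-2a}\zeta^2)$ holds for real $a$, hence for complex $a$. It follows from \eqref{eq:res} that
\begin{equation}\label{eq:scale}
\Res(\Phi^a)=e^{2a}\Res(\Phi).
\end{equation}
The admissible angle of rotation depends on the starting time, and the smallness required in Lemma \ref{lem:ray} depends on that angle. We therefore proceed in three stages.

\emph{Rotation.} Let $\varepsilon_1=\varepsilon(1,2,\chi)$. By Lemmas \ref{lem:decay} and \ref{lem:local}(a), there is $t_0>0$ with $\|u_t\|_\infty\le\varepsilon_1/2$ on $[t_0,t_0+1]$. Lemma \ref{lem:rotate} gives $t_1\in(t_0,t_0+1]$ and a holomorphic family $U^a$, equal to $e^{da}u_{t_1}(e^a\cdot)$ for small real $a$. By the Schwarz lemma, $|U^a-u_{t_1}|\le C|a|e^{-\beta|x|^2}$. So for some $\delta_2\in(0,\min(1,\delta_0))$, all $U^a$ with $|a|<\delta_2$ are dominated by one function $v$ with Gaussian decay, $\|v\|_1\le2$ and $\|v\|_\infty\le\varepsilon_1$. Fix $a_*=i\delta_2/2$ and $\lambda_*=e^{a_*}\lambda\notin\R$. Define $\kappa_*$ and $c$ from $\lambda_*$ as in (a).

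\emph{Waiting.} Apply Lemma \ref{lem:ray} in $\Lambda_1$ with $\kappa=1$, potential $\Phi^a$ and initial value $U^a$. The solutions $U^a_s$ are holomorphic in $a$ and dominated by $C_0\,G_{4s/3}*v$, where $C_0=C_0(1,d)$. This majorant has Gaussian decay and mass at most $2C_0$, and it tends to zero uniformly as $s\to\infty$. Choose $s_1$ at which it is at most $\varepsilon(c,2C_0,\chi)$.

\emph{Turning.} Apply Lemma \ref{lem:ray} again, with $\kappa\in\Lambda_c$, potential $\Phi^a$ and $w_0=U^a_{s_1}$. For real $a$ and $\kappa$, scaling and uniqueness give
\[
w_s(x)=e^{da}\,u_{t_1+e^{2a}(s_1+\kappa s)}(e^ax).
\]
Thus $\wh w_0(0)=1$ and $\wh w_s(e^a\lambda\omega)=0$ for real $(a,\kappa)$. By the identity theorem, both hold at $(a_*,\kappa_*)$. Lemma \ref{lem:far} gives $\lambda_*^2\in\Res(\Phi^{a_*})$, and \eqref{eq:scale} gives $\lambda^2\in\Res(\Phi)$.

(c) After time is rescaled, the kernel is $\alpha K$ with $\alpha=1/\nu$. A hidden $\lambda$ satisfies $\wh u_0(\lambda\omega)=0$, so it lies in a countable set independent of $\alpha$. It therefore suffices to show that $\lambda^2\in\Res(\Phi)$ if $\lambda$ is hidden for uncountably many $\alpha$.

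Such values of $\alpha$ accumulate inside some disc $|\alpha|<n$. By Lemma \ref{lem:local}(c), the transform of the solution then vanishes at $\lambda\omega$ for all $|\alpha|<n$ and all small $s$. Differentiate \eqref{eq:fourier} in $\alpha$ at $\alpha=0$, where the solution is $G_s*u_0$. With \eqref{eq:flux} and $p=\lambda\omega/2$, this gives
\[
\int_{\R^d}e^{-2s|\eta|^2}M_p(\eta)\,\wh u_0(p+\eta)\,\wh u_0(p-\eta)\,d\eta=0
\]
for small $s$, and by analyticity for all $s>0$. The factor multiplying the Gaussian is bounded, so the region $|\eta|\ge\delta$ contributes an exponentially small amount. Lemma \ref{lem:two} applies with $A=\wh u_0$ and $\kappa=1$.

The final assertions follow from Theorems \ref{thm:null} and \ref{thm:nonradial}.
\end{proof}

\subsection{Generic kernels}

Let $\mathcal K$ be the Banach space of continuous radial fields that vanish at infinity, with the supremum norm. Neither smoothness nor a rate of decay is imposed.

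\begin{theorem}[Generic identifiability]\label{thm:generic}
For every $d\ge1$ there is a dense $G_\delta$ set $\mathcal G\subset\mathcal K$ with the following property. For every $K\in\mathcal G$, all $\nu,T>0$ and every probability measure $u_0$ with compact support, $Z_*=\emptyset$. In particular, $K$ is identifiable in $\Lrad$, and also in $L^2(\rhoT;\R^d)$ if $d=1$ or $u_0$ is radial.
\end{theorem}

\begin{proof}
Let $\mathcal B_n$ be the set of $K\in\mathcal K$ for which some $|\lambda|\le n$ is hidden, for some $\nu\in[1/n,n]$ and some $u_0$ supported in $\{|x|\le n\}$. Put $\mathcal G=\mathcal K\setminus\bigcup_n\mathcal B_n$.

We first show that $\mathcal B_n$ is closed. Let $K_j\in\mathcal B_n$ tend to $K$, with corresponding $\lambda_j,\nu_j,u_0^j$. The drifts are uniformly bounded, so the laws of the processes on $[0,1]$ are tight. Along a subsequence, $\lambda_j\to\lambda$, $\nu_j\to\nu$, and $u^j_t\to u_t$ weakly for every $t\in[0,1]$. Since $K$ is bounded and uniformly continuous, $K_j*u^j_t\to K*u_t$ boundedly and locally uniformly. Testing the mild equation against bounded continuous functions, we see that $u$ is the solution for $(K,\nu,u_0)$. By \eqref{eq:path}, exponential moments are bounded uniformly in $j$. Hence $\wh u_t(\lambda\omega)=\lim_j\wh u^j_t(\lambda_j\omega)=0$, and $K\in\mathcal B_n$.

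For density, consider the potentials with $\sigma(q)=P(q)e^{-bq}$, where $P\ne0$ is a real polynomial and $b>0$. Each is a Gaussian times a polynomial in $|x|^2$, hence dilation analytic. At a zero of $P$ of order $n$, we have $\sigma_{n+1}/\sigma_n=P^{(n+1)}/((n+1)P^{(n)})-b$. So for fixed $P$, the relation \eqref{eq:res} holds for only countably many $b$. For every other $b$, Theorem \ref{thm:all}(b) gives $\nabla\Phi\in\mathcal G$. Thus the closure of $\mathcal G$ contains the gradients of all these potentials with $b=1$. By Hermite expansion, such potentials are dense among radial Schwartz functions. The gradients of radial Schwartz functions include every $K_\psi$ with $\psi\in C_c^\infty(0,\infty)$, and these fields are dense in $\mathcal K$.
\end{proof}

\section{Identifiability in examples and in practice}\label{sec:examples}

\begin{example}[Gaussian attraction and repulsion]
If $\Phi$ is a nonzero multiple of a Gaussian, then $\sigma$ has no zeros. So $K$ is identifiable in $\Lrad$ for all $d,\nu,T$ and $u_0$. For a difference of two Gaussians, write $\sigma(q)=c_1e^{-b_1q}-c_2e^{-b_2q}$ with $c_1c_2>0$ and $0<b_1<b_2$. All zeros are simple, and $\sigma_2/\sigma_1=-(b_1+b_2)/2$ at each of them. The same conclusion therefore holds, except possibly when $d\ge2$ and
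\[
\frac{2(b_1+b_2)}{b_2-b_1}\log\frac{c_2}{c_1}=3+\frac{d-1}{2k+1}\qquad\text{for some integer }k\ge0 .
\]
\end{example}

\begin{example}[Failure of identifiability]
Let $u_0\ne\delta_0$ be radial, and write $\wh u_0(\zeta)=F(\zeta^2)$. The function $F$ is nonconstant and bounded on $(0,\infty)$, so the product \eqref{eq:product} is infinite. For $K=0$ all its zeros persist, and $\ker\mL$ has infinite dimension. Next let $u_0$ be uniform on a sphere on which $j_1$ vanishes, and let $K=\nabla j_1$. Then $K*G_t*u_0=0$, so $u_t=G_{\nu t}*u_0$ and $K$ is itself a null field. This nonzero kernel is smooth and bounded, and it lies in $\mathcal K$ when $d\ge2$. Thus Theorem \ref{thm:all} needs some decay hypothesis, and Theorem \ref{thm:generic} does not extend to all of $\mathcal K$.
\end{example}

\begin{remark}[Consequences for regression]
When $Z=\emptyset$, the normal matrix $\form{K_{\psi_i},K_{\psi_j}}$ is positive definite for every finite linearly independent family in $\Lrad$. Identifiability then also holds for profiles in the unweighted space $L^2(0,\infty)$, the second space considered in \cite{LL23}. Indeed, by Lemma \ref{lem:local}(a), the density of $|X_t-X_t'|$ is at most $Ct^{-1/2}$ for $t\le T$, so $\psi\in L^2(0,\infty)$ implies $K_\psi\in\Lrad$.
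\end{remark}

\begin{remark}[What is not proved]
The results concern uniqueness and give no stability estimate. They do not cover $\nu=0$ or unbounded true kernels. For $d\ge2$ they do not cover non-radial candidates together with non-radial data. We do not know whether a resonance can actually produce a null field, or whether the exceptional viscosities in Theorem \ref{thm:all}(c) can occur.
\end{remark}

\appendix
\section{Appendix}

We prove the three facts about the forward problem used above. Recall that $\nu=1$.

\subsection{Short-time estimates}

\begin{lemma}\label{lem:local}
\begin{itemize}
\item[(a)] For $t\ge0$ and $0<s\le1$, $u_{t+s}\le C\,G_{2s}*u_t$, where $C$ depends only on $d$ and $\|K\|_\infty$. In particular, $u_t$ has Gaussian decay, locally uniformly in $t>0$.
\item[(b)] For each $\zeta\in\CC^d$, $t\mapsto\wh u_t(\zeta)$ is continuous on $[0,\infty)$ and real analytic on $(0,\infty)$.
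\item[(c)] For each $n$ there is $s_0>0$ such that \eqref{eq:mild}, with $\kappa=1$, $w_0=u_0$ and kernel $\alpha K$, has a solution on $(0,s_0]$ for all complex $|\alpha|<n$. Its transform $\wh w_s(\zeta)$ is holomorphic in $\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider \eqref{eq:mild} with $w_0=u_t$, kernel $\alpha K$, $|\alpha|<n$ and $|\kappa-1|<1/4$. Here $|\nabla^jG_{\kappa s}|\le Cs^{-j/2}G_{2s}$ for $j=0,1$. Use the norm
\[
\|w\|=\sup_{0<s\le s_0,\ x\in\R^d}\frac{|w_s(x)|}{G_{2s}*u_t(x)} .
\]
The linear term has bounded norm. Since $\|K*w_s\|_\infty\le\|K\|_\infty\|w\|$, we have $\|Q(w,w')\|\le Cn\|K\|_\infty s_0^{1/2}\|w\|\|w'\|$. So the Picard iterates converge for some $s_0$ independent of $t$. Their transforms, and that of the limit, are holomorphic in $(\alpha,\kappa)$. This gives (c). For $\alpha=1$ and real $\kappa$, the limit is $u_{t+\kappa s}$. This gives the analyticity in (b), and (a) follows after finitely many steps of length at most $s_0$. Continuity at $t=0$ follows from \eqref{eq:path}.
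\end{proof}

\subsection{Spreading of the solution}

Sharp decay rates under additional hypotheses on the potential are proved in \cite{CGYZ}, also by means of the free energy. We need only the following weaker fact.

\begin{lemma}\label{lem:decay}
If $\Phi$ is short-range, then $\liminf_{t\to\infty}\|u_t\|_\infty=0$.
\end{lemma}

\begin{proof}
Put $\Psi_t=\Phi*u_t$, and let
\[
\mathcal F(t)=\int u_t\log u_t+\frac12\int u_t\Psi_t,\qquad \mathcal D(t)=\int\frac{|\nabla u_t+u_t\nabla\Psi_t|^2}{u_t}.
\]
On compact subintervals of $(0,\infty)$, the density and the flux have Gaussian bounds. Hence $u\in L^2_tH^1_x$ and $\partial_tu\in L^2_tH^{-1}_x$ there. Test the equation with $\log(1+u/\epsilon)+\Psi$, use conservation of mass, and let $\epsilon\downarrow0$. The term $|\nabla u|^2/(u+\epsilon)$ converges monotonically, and the other terms are dominated. We obtain $\int_1^t\mathcal D=\mathcal F(1)-\mathcal F(t)$.

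By \eqref{eq:path}, the second moment of $u_t$ is at most $C(1+t)^2$. Comparison with a Gaussian gives $\mathcal F(t)\ge-C\log(2+t)$. So $\mathcal D(t_n)\to0$ along some sequence $t_n\to\infty$.

Since $|\Psi_t|\le\|\Phi\|_\infty$, the functions $h_n=(u_{t_n}e^{\Psi_{t_n}})^{1/2}$ are bounded in $L^2$, and $\|\nabla h_n\|_2^2\le C\mathcal D(t_n)\to0$. The Gagliardo--Nirenberg inequality gives $\|h_n\|_{2+4/d}\to0$, and thus $\|u_{t_n}\|_{1+2/d}\to0$. By Lemma \ref{lem:local}(a) and H\"older's inequality, $\|u_{t_n+1}\|_\infty\to0$.
\end{proof}

\subsection{Complex dilations}

\begin{lemma}\label{lem:rotate}
Let $\Phi$ be dilation analytic and $t_0>0$. There are $t_1\in(t_0,t_0+1]$, constants $\delta_1,\beta,C>0$, and functions $U^a(x)$, holomorphic in $|a|<\delta_1$ for each $x$, such that
\[
|U^a(x)|\le Ce^{-\beta|x|^2},\qquad U^a(x)=e^{da}u_{t_1}(e^ax)\quad\text{for real }a .
\]
\end{lemma}

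\begin{proof}
We switch on the dilation gradually. For real $\theta$, the function $w_s(x)=e^{d\theta s}u_{t_0+s}(e^{\theta s}x)$ satisfies
\begin{equation}\label{eq:rot}
\begin{aligned}
w_s(x)={}&e^{d\theta s}\int G_s(e^{\theta s}x-y)\,u_{t_0}(y)\,dy\\
&+e^{d\theta s}\int_0^s\!\!\int(\nabla G_{s-r})(e^{\theta s}x-e^{\theta r}y)\cdot\big(K_{\phi(e^{\theta r}\cdot)}*w_r\big)(y)\,w_r(y)\,dy\,dr .
\end{aligned}
\end{equation}
We solve this equation for small complex $\theta$. The fields $K_{\phi(e^{\theta r}\cdot)}$ are uniformly bounded and holomorphic in $\theta$.

Let $0\le r<s\le1$ and $\tau=s-r$. Write
\[
z=e^{\theta s}x-e^{\theta r}y=e^{\theta s}(x-y)+(e^{\theta s}-e^{\theta r})y .
\]
For small $|\theta|$, we have $\re z^2\ge\frac34|x-y|^2-C|\theta|^2\tau^2|y|^2$ and $|z|\le2|x-y|+2|\theta|\tau|y|$. Hence
\begin{equation}\label{eq:rotkernel}
|G_\tau(z)|+\tau^{1/2}|\nabla G_\tau(z)|\le C\,G_{2\tau}(x-y)\,e^{C_2|\theta|^2\tau|y|^2}.
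\end{equation}
Choose $0<\beta\le1/64$ with $u_{t_0}(x)\le Ce^{-2\beta|x|^2}$, and restrict $\theta$ so that $C_2|\theta|^2\le\beta/2$. Put $\varpi_s(x)=e^{-\beta(2-s)|x|^2}$ and $b=\beta(2-s)+\beta\tau/2\le2\beta$. Then
\begin{equation}\label{eq:weight}
\int G_{2\tau}(x-y)\,e^{\beta\tau|y|^2/2}\varpi_r(y)\,dy=\big(G_{2\tau}*e^{-b|\cdot|^2}\big)(x)\le e^{-b|x|^2/(1+8b\tau)}\le\varpi_s(x),
\end{equation}
because $b/(1+8b\tau)\ge b-32\beta^2\tau\ge\beta(2-s)$.

Use the norm $\sup_{0<s\le h,\,x}|w_s(x)|/\varpi_s(x)$. By \eqref{eq:rotkernel} and \eqref{eq:weight}, the linear term in \eqref{eq:rot} is bounded, and the bilinear operator has norm at most $Ch^{1/2}$. Both bounds are uniform in $\theta$. For small $h\in(0,1]$, Picard iteration gives a solution that is pointwise holomorphic in $\theta$. For real $\theta$, undoing the dilation gives a solution of \eqref{eq:mild} with $\kappa=1$, which equals $u_{t_0+s}$ by uniqueness. Take $t_1=t_0+h$, and let $U^a=w_h$ with $\theta=a/h$.
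\end{proof}

\end{document}
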